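\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\med}{\widehat{\mathrm{med}}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\di}{\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Asymptotically exact error bounds for the empirical median,\\ uniformly over scales and confidence levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the empirical median of $n$ independent symmetric observations with a common center and arbitrary unequal scales. Louati gave upper and lower bounds on its error that have the same form, but each of them can be off by an unbounded factor. We give an upper bound that implies Louati's, and we prove that it is tight at the same confidence level. For log-concave noise, it equals the true error quantile up to a factor $1+O(1/\log n)$, uniformly over all scales and all failure probabilities $\delta\in(0,1)$. For $\delta\ge e^{-n/3}$ the factor is $1+O(n^{-1/2})$, under a weaker condition that allows Cauchy noise. We also obtain two simpler formulas for the quantile. One is asymptotically exact whenever $\log(1/\delta)=o(n)$, and the other is within a factor $3.2$ for every $n$ and $\delta$ under log-concave noise.
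\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

We observe $n\ge2$ independent real random variables $X_1,\dots,X_n$ whose laws have no atoms and are symmetric about the same unknown point $\theta$. Their scales are unknown and may be very unequal. The leading example is $X_i\sim\mathcal N(\theta,\sigma_i^2)$ with $\sigma_1\le\dots\le\sigma_n$.

In this example, the errors of the two linear benchmarks are known exactly. For the empirical mean, and for the maximum likelihood estimator that knows the variances, the $(1-\delta)$-quantiles of the absolute error are respectively
\[
\Phi^{-1}(1-\delta/2)\,\frac{(\sum_i\sigma_i^2)^{1/2}}{n}
\qquad\text{and}\qquad
\frac{\Phi^{-1}(1-\delta/2)}{(\sum_i\sigma_i^{-2})^{1/2}} .
\]
We look for the corresponding quantile $q_\delta$ for the empirical median.

The closest result is due to Louati \cite{louati}. For Gaussian observations and $e^{-n/(e\pi)}<\delta<1/4$, it involves the two quantities
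\begin{equation}
\label{eq:louati}
2.93\,\frac{\sqrt{n\log(2/\delta)}}{\sum_{i>2.93\sqrt{n\log(1/\delta)}}\sigma_i^{-1}}
\qquad\text{and}\qquad
0.13\,\frac{\sqrt{n\log(1/\delta)}}{\sum_{i>0.05\sqrt{n\log(1/\delta)}}\sigma_i^{-1}} .
\end{equation}
The error is at most the first with probability at least $1-\delta$, and at least the second with probability at least $\delta$. The two sums start at different indices, however, and neither quantity is always within a constant factor of $q_\delta$. The underlying difficulty is that $q_\delta$ is unstable: multiplying $\delta$ by $1+O(n^{-1/2})$ can change it by an arbitrarily large factor (see Section~\ref{sec:discussion}). A tail estimate that loses a constant factor in the probability therefore cannot determine even the order of $q_\delta$.

In this paper we determine $q_\delta$ up to a factor that tends to one as $n\to\infty$, uniformly in $\delta\in(0,1)$ and in the scales. The answer is particularly simple when $\log(1/\delta)=o(n)$. Then $q_\delta$ is equivalent to the solution $t$ of
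\[
\sum_{i=1}^n\P(|X_i-\theta|\le t)=r_\delta ,
\]
where $r_\delta$ is an explicit number that depends only on $n$ and $\delta$.

\paragraph{Notations}
Let $m=\lfloor n/2\rfloor$. The empirical median $\med$ is the $(m+1)$-th smallest observation. For even $n$ this is the upper median, as in \cite[Lemma 3]{louati}. For $t\ge0$ we put
\[
h_i(t)=\P(|X_i-\theta|\le t),\qquad u_i(t)=1-h_i(t),\qquad H(t)=\sum_{i=1}^n h_i(t),
\]
\[
P(t)=\P(|\med-\theta|>t),\qquad q_\delta=\inf\{t\ge0:P(t)\le\delta\}.
\]
Throughout, $\delta\in(0,1)$ and $\Phi$ is the standard normal distribution function. The geometric interpolation of a nonnegative sequence $f$ is $\tilde f(k+\vartheta)=f(k)^{1-\vartheta}f(k+1)^\vartheta$ for integer $k$ and $0\le\vartheta<1$, with $0^0=1$.

\paragraph{Structure of the paper}
Section~\ref{sec:main} states the upper bound, the lower bound and the explicit formulas. Section~\ref{sec:discussion} relates them to earlier work. Section~\ref{sec:proofs} contains the proofs.

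\section{Analysis of the empirical median: Main results}
\label{sec:main}

Our bounds are built from a sequence that depends only on $n$:
\[
G(k)=2\,\P\big(\Bin(2m+1-k,\tfrac12)\ge m+1\big)\quad(0\le k\le m),\qquad G(k)=0\quad(k>m).
\]
It is the probability that the median falls outside $[\theta-t,\theta+t]$, given that exactly $k$ observations fall inside. We have $G(0)=1$ and $G(m)=2^{-m}$. We extend $G$ to $[0,\infty)$ by \emph{linear} interpolation, so that $\tilde G\le G$.

\subsection{Upper bound}

Define
\[
c(z)=\max_{0\le k\le m}G(k)z^{-k},\qquad
U(t)=\inf_{0<z\le1}c(z)\prod_{i=1}^n\big(u_i(t)+z\,h_i(t)\big),
\]
and let $T_\delta=\inf\{t\ge0:U(t)\le\delta\}$. Evaluating $U(t)$ is a convex problem in the single variable $\log z$.

\begin{theorem}
\label{thm:upper}
For every $t\ge0$,
\[
P(t)\le U(t)\le\exp\Big(-\frac{H(t)^2}{2n}\Big).
\]
In particular $q_\delta\le T_\delta$, so that $|\med-\theta|\le T_\delta$ with probability at least $1-\delta$.
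\end{theorem}

\paragraph{Remark}
If $\theta$ is only a common median, the theorem remains true with $u_i(t)=2\max\{\P(X_i>\theta+t),\P(X_i<\theta-t)\}$ and $h_i=1-u_i$. Indeed, each one-sided tail of $\med$ is a nondecreasing function of the corresponding tails of the $X_i$.

\medskip
The bound $T_\delta$ is never larger than that of \cite[Theorem 1]{louati}.

\begin{corollary}
\label{cor:louati}
Let $C>0$ and $0<\sigma_1\le\dots\le\sigma_n$. Suppose that $\P(\theta\le X_i\le\theta+t)\ge Ct/\sigma_i$ for all $i$ and $0\le t\le\sigma_i$. Let $\delta>e^{-2nC^2}$ and $s=\sqrt{n\log(1/\delta)}/(C\sqrt2)$. Then
\[
T_\delta\le\max_{0\le j<s}\frac{s-j}{\sum_{i>j}\sigma_i^{-1}}\le\frac{s}{\sum_{i>\lfloor s\rfloor}\sigma_i^{-1}} .
\]
\end{corollary}

\subsection{Lower bound}

We use two regularity conditions. Neither involves the scales, and the shape of the law may vary with $i$.
\begin{itemize}
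\item[(R1)] For every $i$, the function $t\mapsto h_i(t)/(t\,u_i(t))\in[0,\infty]$ is nondecreasing on $(0,\infty)$.
\item[(R2)] For every $i$, $t>0$ and $\kappa\ge1$, we have $u_i(\kappa t)\le u_i(t)^\kappa$.
\end{itemize}
Every symmetric log-concave density satisfies (R2), because $-\log u_i$ is then convex and vanishes at $0$. Condition (R2) implies (R1), since $u^{-\kappa}-1\ge\kappa(u^{-1}-1)$. Cauchy laws satisfy (R1): with $x=2\arctan(t/\sigma_i)$, the derivative of $\log(h_i/u_i)$ with respect to $\log t$ is $\pi\sin x/(x(\pi-x))\ge1$.

The following theorem is our main result.

\begin{theorem}
\label{thm:lower}
There is an absolute constant $A$ such that the following hold for all $n\ge2$ and $\delta\in(0,1)$.
\begin{itemize}
\item[(a)] Under {\rm(R1)}, $\ q_\delta\le T_\delta\le e^6q_\delta$.
\item[(b)] Under {\rm(R1)}, if $\delta\ge e^{-n/3}$, then $\ q_\delta\le T_\delta\le(1+A/\sqrt n)\,q_\delta$.
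\item[(c)] Under {\rm(R2)}, $\ q_\delta\le T_\delta\le(1+A/\log n)\,q_\delta$.
\end{itemize}
\end{theorem}

The proof compares two effects under an exponentially tilted law. One is the loss in the inequality $P\le U$, and the other is the gain from slightly decreasing $t$. Both are controlled by the same variance, which may be arbitrarily small. We therefore need reverse Jensen inequalities whose loss vanishes with the variance.

\begin{lemma}
\label{lem:bernoulli}
Let $N$ be a sum of independent Bernoulli variables, with mean $\mu$ and variance $V$.
\begin{itemize}
\item[(a)] For every nonnegative sequence $f$, $\ \E f(N)\ge e^{-5V}\tilde f(\mu)$.
\item[(b)] If $L\ge1$, $b\ge0$ and $\eps:=1/L+b/\sqrt L\le10^{-4}$, then
\[
\E\Big[\Big(1-\frac{(N-\mu)^2}{L}\Big)_+e^{-b(N-\mu)}\Big]\ge e^{-6\eps V}.
\]
\end{itemize}
\end{lemma}

\subsection{Explicit formulas}

Let $r_\delta\in(0,m+1)$ be the solution of $G(r_\delta)=\delta$, and let
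\[
t_\delta=\inf\{t\ge0:H(t)\ge r_\delta\}.
\]
For fixed $\delta$, the central limit theorem gives $r_\delta\sim\Phi^{-1}(1-\delta/2)\sqrt n$. Let $\pi_j(t)$ be the product of the $n-j$ largest of $u_1(t),\dots,u_n(t)$, and put
\[
M(t)=\max\Big\{G(H(t)),\ \max_{0\le j\le m}G(j)\pi_j(t)\Big\}.
\]

\begin{theorem}
\label{thm:explicit}
Let $n\ge2$.
\begin{itemize}
\item[(a)] Under {\rm(R1)}, for every $\delta\in(0,1)$,
\[
\Big(1-\frac{1+5\sqrt{\log(1/\delta)}}{\sqrt n}\Big)T_\delta\le t_\delta\le q_\delta\le T_\delta .
\]
\item[(b)] Under {\rm(R2)}, for every $t>0$, $\ M(t)\le P(t)\le U(t)\le M(t/3.2)$.
\end{itemize}
\end{theorem}

For Gaussian observations, part (b) takes the following form.

\begin{corollary}
\label{cor:gauss}
Let $X_i\sim\mathcal N(\theta,\sigma_i^2)$ with $\sigma_1\le\dots\le\sigma_n$, so that $t_\delta$ solves $\sum_i(2\Phi(t/\sigma_i)-1)=r_\delta$. Put $\Delta_j=\max\{0,\log(G(j)/\delta)\}$ and
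\[
\tau_\delta=\max_{0\le j\le m}\min\Bigg\{\frac{\sqrt{\pi/2}\;\Delta_j}{\sum_{i>j}\sigma_i^{-1}},\ \sqrt{\frac{2\Delta_j}{\sum_{i>j}\sigma_i^{-2}}}\Bigg\}.
\]
Then, for all $n\ge2$ and $\delta\in(0,1)$,
\[
\max\{t_\delta,\tau_\delta/2\}\le q_\delta\le3.2\max\{t_\delta,\tau_\delta\}.
\]
\end{corollary}

The second entry of the minimum has the form of the known-variance rate, with the $j$ most precise observations removed.

\section{Discussion and prior work}
\label{sec:discussion}

\paragraph{Prior work.}
Sen \cite{sen} used a theorem of Hoeffding \cite{hoeffding} to compare order statistics of a heterogeneous sample with those of the averaged law. Nevzorov \cite{nevzorov} studied their normal approximation, and Mizera and Wellner \cite{mizera} characterized consistency of the median. Einmahl and He \cite{einmahl} recently constructed asymptotic confidence intervals for quantiles of heterogeneous data.

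Maxima of truncated harmonic sums, as in Corollary~\ref{cor:louati}, appear in the moment bounds of Gordon, Litvak, Sch\"utt and Werner \cite{glsw1,glsw2} for order statistics of the $|X_i-\theta|$. Xia \cite{xia} bounded the error of the median by a harmonic sum under a lower bound on $\sigma_1$. Devroye, Lattanzi, Lugosi and Zhivotovskiy \cite{devroye} removed that restriction at the price of a logarithmic factor, and Louati \cite{louati} removed the logarithm. Litvak and Tikhomirov \cite{lt} showed that the median of the $k$-th order statistic of independent nonnegative variables is within a constant factor of a quantile of their averaged law. Theorem~\ref{thm:explicit}(a) is in the same spirit.

Several of our tools are borrowed. Condition (R1) is a version of the condition on the growth of odds in \cite{lt}. Condition (R2) is the increasing failure rate average property of reliability theory \cite{bem}. The separation of signs from magnitudes is used for this problem in \cite{devroye}. The sequence $G$ is the tail of the distribution in Banach's matchbox problem \cite{feller}, and exponential tilting is Cram\'er's classical method.

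\paragraph{Comparison with previous results.}
Take Gaussian observations, $\delta=0.05$ and $n$ large. If all variances equal one, the two quantities in \eqref{eq:louati} are about $5.6/\sqrt n$ and $0.23/\sqrt n$. Our formulas give the classical value, about $2.46/\sqrt n$.

For unequal variances the gap is unbounded. Let $k$ standard deviations equal $\sigma$ and the others equal one, and let $\sigma\to0$ with $n$ fixed. By Theorem~\ref{thm:explicit}(a), $q_\delta=O(\sigma)$ if $k>r_\delta$, whereas $q_\delta$ stays bounded away from zero if $k<r_\delta$. Here $r_\delta\approx1.96\sqrt n$, while the two sums in \eqref{eq:louati} start near $5.07\sqrt n$ and $0.087\sqrt n$. Thus the upper bound in \eqref{eq:louati} is too large by a factor of order $1/\sigma$ when $k=\lfloor3\sqrt n\rfloor$. The lower bound is too small by a factor of order $1/\sigma$ when $k=\lfloor\sqrt n\rfloor$.

The same example shows that $q_\delta$ and $q_{\delta'}$ can have an arbitrarily large ratio as soon as an integer lies strictly between $r_\delta$ and $r_{\delta'}$. This is the instability mentioned in the introduction. It is also the reason why $r_\delta$ cannot be replaced by an arbitrary asymptotic equivalent.

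\paragraph{Accuracy of the uniform bound.}
The rate in Theorem~\ref{thm:lower}(c) cannot be improved for $T_\delta$. Let $n=2m+1$, and take $m+1$ Gaussian observations with standard deviation $1$ and $m$ with standard deviation $n^2$. Suppose that $t\le\log n$ and $u:=u_1(t)\le n^{-3}$. Lemma~\ref{lem:G}(c) below gives $G(k)\le nG(k+1)$ for $k<m$. With Lemma~\ref{lem:rep} and the bound $c(z)\ge G(m)z^{-m}$, we get
\begin{align*}
P(t)&\le G(m)\sum_{j\ge1}n^{j-1}\big((m+1)u\big)^j=(1+o(1))\,G(m)(m+1)u,\\
U(t)&\ge(1-o(1))\,G(m)\inf_{z>0}z^{-m}\big(u+z(1-u)\big)^{m+1}=(e-o(1))\,G(m)(m+1)u .
\end{align*}
For $\delta=G(m)(m+1)n^{-4}$ and large $n$, it follows that $q_\delta\le u_1^{-1}(0.9n^{-4})$ and $T_\delta\ge u_1^{-1}(0.4n^{-4})$. The ratio of these two Gaussian quantiles exceeds one by a quantity of order $1/\log n$.

\paragraph{Limits of the results.}
Theorem~\ref{thm:lower} needs some regularity. Applying an odd increasing homeomorphism to the $X_i-\theta$ transforms $q_\delta$ and $T_\delta$ by the same map, so in the last example their ratio can be made arbitrarily large. The constant $A$ produced by our proof is large, and Theorem~\ref{thm:explicit} is more informative for moderate $n$. We do not treat the average of the two middle observations for even $n$. Finally, our lower bounds concern the median only. Other estimators can exploit fewer than $\sqrt n$ precise observations; see \cite{devroye}, Compton and Valiant \cite{cv}, and Han, Shetty and Shkrob \cite{hss}.

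\section{Proofs}
\label{sec:proofs}

\paragraph{Conventions}
We take $\theta=0$. For $h\in[0,1]^n$ we write $u_i=1-h_i$. Under $\E_h$, the variables $\xi_1,\dots,\xi_n$ are independent Bernoulli with parameters $h_i$. We set $N=\sum_i\xi_i$ and $\Psi(h)=\E_hG(N)$. The function $\Psi$ is nonincreasing in each coordinate, and $P(t)=\Psi(h(t))$ by Lemma~\ref{lem:rep}. For real $s$, let
\[
h_i^{(s)}=\frac{h_ie^{-s}}{u_i+h_ie^{-s}},\qquad\text{so that}\qquad
\E_{h^{(s)}}[\,\cdot\,]=\frac{\E_h[\,\cdot\;e^{-sN}]}{\E_h[e^{-sN}]} .
\]
Condition (R1) gives, for $s\ge0$,
\begin{equation}
\label{eq:R1}
h_i(e^{-s}t)\le h_i(t)^{(s)}\qquad\text{and}\qquad h_i(e^st)\ge h_i(t)^{(-s)} .
\end{equation}
We write $\gamma_k=G(k+1)/G(k)$ for $0\le k\le m$, and $\kl$ for the Kullback--Leibler divergence between Bernoulli laws. Lemmas~\ref{lem:G} and~\ref{lem:rep} are proved in Section~\ref{sec:elementary}, independently of the other results.

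\subsection{Proof of Theorem \ref{thm:upper}}

For $0<z\le1$ and every integer $k\ge0$ we have $G(k)\le c(z)z^k$. Hence $P(t)\le c(z)\E_{h(t)}z^N$, which gives $P(t)\le U(t)$.

Let $x=H(t)/n$. If $x=1$, then $U(t)\le\inf_zz^{n-m}=0$. Otherwise take $z=1-x$. Lemma~\ref{lem:G}(d) gives $c(z)\le(1-x^2)^{-m}$, and the AM--GM inequality gives $\prod_i(1-xh_i(t))\le(1-x^2)^n$. Thus $U(t)\le(1-x^2)^{n-m}\le e^{-nx^2/2}$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

We first describe the optimal $z$ in the definition of $U$. Call $t>0$ \emph{degenerate} if $H(t)=0$ or if at least $m$ of the $u_i(t)$ vanish.

\begin{lemma}
\label{lem:saddle}
If $t$ is degenerate, then $M(t)=P(t)=U(t)$. Otherwise the infimum defining $U(t)$ is attained at some $z=e^{-a}$ with $a>0$. In that case, put
\[
h=h(t),\qquad p=h^{(a)},\qquad\mu=\sum_ip_i,\qquad w(j)=\frac{G(j)z^{-j}}{c(z)}\in[0,1].
\]
Then $0<\mu\le m$, $\ w(\lfloor\mu\rfloor)=w(\lceil\mu\rceil)=1$, and
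\begin{equation}
\label{eq:dual}
U(t)=\tilde G(\mu)\exp\Big(-\sum_i\kl(p_i,h_i)\Big)\le G(\mu).
\end{equation}
\end{lemma}

\begin{proof}
We always have $M\le P\le U\le1$, by Lemma~\ref{lem:rep} and Theorem~\ref{thm:upper}. If $H(t)=0$, then $M(t)=1$. If at least $m$ of the $u_i(t)$ vanish, let $z\to0$. Since $c(z)=G(m)z^{-m}$ for small $z$, we get $U(t)\le G(m)\pi_m(t)\le M(t)$.

Now let $t$ be nondegenerate, and consider the convex function
\[
F(a)=\max_{0\le k\le m}\big(\log G(k)+ak\big)+\sum_i\log(u_i+e^{-a}h_i),\qquad a\ge0 .
\]
Its first term vanishes near $0$, so $F'(0+)=-H(t)<0$. Fewer than $m$ of the $u_i$ vanish, so $F(a)\to\infty$ as $a\to\infty$. Hence $F$ has a minimizer $a>0$.

At this point the second term has derivative $-\mu<0$. The one-sided derivatives of the first term are the smallest and the largest maximizing $k$, so $\mu$ lies between these two integers. They differ by at most one, because $\gamma_k$ is strictly decreasing. Therefore $\lfloor\mu\rfloor$ and $\lceil\mu\rceil$ are both maximizers, and $c(z)z^\mu=\tilde G(\mu)$. Finally, $\sum_i\kl(p_i,h_i)=\mu\log z-\log\E_hz^N$, which gives \eqref{eq:dual}.
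\end{proof}

To prove that $T_\delta\le\kappa q_\delta$ for some $\kappa\ge1$, it suffices to show that
\begin{equation}
\label{eq:goal}
P(t/\kappa)\ge U(t)\quad\text{for every $t>0$ such that }U(t)>\delta .
\end{equation}
This is clear for degenerate $t$. We fix a nondegenerate $t$ and use the notation of Lemma~\ref{lem:saddle}.

\paragraph{Step 1: a change of measure.}
For $S\subset\{1,\dots,n\}$ let $N_S=\sum_{i\in S}\xi_i$, and let $\mu_S$ and $V_S$ be its mean and variance under $\E_p$. Put $\psi(s)=\log\E_pe^{s(N_S-\mu_S)}$. For $s\ge0$,
\[
\psi''(s)=\sum_{i\in S}\frac{p_i(1-p_i)e^s}{(1-p_i+p_ie^s)^2}\ge V_Se^{-s},
\qquad\text{so}\qquad\psi'(s)\ge V_S(1-e^{-s}).
\]
Let $0\le b\le a$. Since $h=p^{(-a)}$,
\[
\E_he^{-b(N_S-\mu_S)}=e^{\psi(a-b)-\psi(a)}\le e^{-JV_S},\qquad J:=\int_{a-b}^a(1-e^{-s})\,\di s .
\]
We have $J\ge b-1$, and also $J\ge b(1-z)/2$ because the integrand is concave and nonnegative. Substituting $G(j)=c(z)z^jw(j)$, we obtain
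\begin{equation}
\label{eq:change}
\begin{aligned}
\E_{h^{(b)}}G(N_S)&=\frac{\E_h[G(N_S)e^{-b(N_S-\mu_S)}]}{\E_he^{-b(N_S-\mu_S)}}\\
&\ge c(z)\,\E_h[z^{N_S}]\;\E_p\big[w(N_S)e^{-b(N_S-\mu_S)}\big]\;e^{JV_S}.
\end{aligned}
\end{equation}
If $a\ge6$ we may take $b=6$, and then $J\ge5$. Lemma~\ref{lem:bernoulli}(a), applied to $f(j)=w(j)e^{-6(j-\mu_S)}$, gives
\begin{equation}
\label{eq:six}
\E_{h^{(6)}}G(N_S)\ge c(z)\,\E_h[z^{N_S}]\;\tilde w(\mu_S).
\end{equation}

\paragraph{Step 2: proof of (a).}
By \eqref{eq:R1}, Lemma~\ref{lem:rep} and \eqref{eq:dual},
\begin{equation}
\label{eq:jensen}
P(e^{-a}t)\ge\Psi(p)\ge G(\mu)\ge U(t).
\end{equation}
If $a\le6$, this implies $P(e^{-6}t)\ge U(t)$. If $a>6$, use \eqref{eq:six} with $S=\{1,\dots,n\}$. Since $\tilde w(\mu)=1$, we again get $P(e^{-6}t)\ge\Psi(h^{(6)})\ge U(t)$. This proves (a).

\paragraph{Step 3: a smaller dilation.}
Let $k_-=\lfloor\mu\rfloor$, $k_+=\lceil\mu\rceil$ and $L=m+1-k_+\in[1,m]$. We show that, for a large absolute constant $A_0$,
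\begin{equation}
\label{eq:small}
P(e^{-b}t)\ge U(t)\qquad\text{with}\qquad b=A_0\Big(\frac1{\sqrt m}+\frac1L\Big).
\end{equation}

Both $k_-$ and $k_+$ maximize $w$. Together with Lemma~\ref{lem:G}(b), this gives
\begin{equation}
\label{eq:z}
\gamma_{k_-}\le z\le\gamma_{k_+-1}\le\frac{2L}{m+L}.
\end{equation}
Let $s\ge1$ be an integer. By Lemma~\ref{lem:G}(c),
\begin{align*}
\frac{w(i+1)}{w(i)}&=\frac{\gamma_i}{z}\ge\frac{\gamma_i}{\gamma_{k_+-1}}\ge\frac{m-i}{L}=1-\frac sL
&&\text{if }i=k_+-1+s\le m,\\
\frac{w(i)}{w(i+1)}&=\frac{z}{\gamma_i}\ge\frac{\gamma_{k_-}}{\gamma_i}\ge\frac{m-k_-}{m-k_-+s}\ge1-\frac sL
&&\text{if }i=k_--s\ge0 .
\end{align*}
If an integer $j\ge0$ is at distance $d$ from $\{k_-,k_+\}$, then $d\le|j-\mu|$, and hence
\begin{equation}
\label{eq:w}
w(j)\ge\prod_{s=1}^d\Big(1-\frac sL\Big)_+\ge\Big(1-\frac{d(d+1)}{2L}\Big)_+\ge\Big(1-\frac{(j-\mu)^2}{L}\Big)_+ .
\end{equation}

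If $b\ge\min\{a,6\}$, then \eqref{eq:small} follows from Step 2. So assume that $b<\min\{a,6\}$. Then $L>A_0/6$, and $\eps=1/L+b/\sqrt L\le7/\sqrt L\le10^{-4}$ for large $A_0$. Apply \eqref{eq:change} with $S=\{1,\dots,n\}$, followed by \eqref{eq:w} and Lemma~\ref{lem:bernoulli}(b). This gives
\[
P(e^{-b}t)\ge\Psi(h^{(b)})\ge U(t)\exp\Big(V_S\Big(\frac{b(1-z)}2-6\eps\Big)\Big).
\]
It remains to check that
\[
1-z\ge\frac{12}{bL}+\frac{12}{\sqrt L}.
\]
\begin{itemize}
\item If $L<m/2$, the left side is at least $1/3$ by \eqref{eq:z}. The right side is at most $12/A_0+12\sqrt{6/A_0}$.
\item If $L\ge m/2$, the left side is at least $1-e^{-b}\ge b/7\ge A_0/(7\sqrt m)$. The right side is at most $(24/A_0+17)/\sqrt m$.
\end{itemize}
In both cases the inequality holds for large $A_0$, which proves \eqref{eq:small}.

\paragraph{Step 4: proof of (b).}
Suppose that $U(t)>e^{-n/3}$. We use \eqref{eq:dual}, then Lemma~\ref{lem:G}(d) with $x=0.96$, and then $m-k_-\le L$:
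\[
e^{-(2m+1)/3}<G(k_-)\le1.96^{-m}\,25^{m-k_-}\le1.96^{-m}\,25^L .
\]
Since $\log1.96>2/3$ and $L\ge1$, we get $L\ge c_0m$ for an absolute constant $c_0>0$. Thus $b=O(n^{-1/2})$ in \eqref{eq:small}, and \eqref{eq:goal} holds with $\kappa=1+A/\sqrt n$.

\paragraph{Step 5: proof of (c).}
By (a), we may assume that $m$ exceeds any given absolute constant. If $L\ge\sqrt m$, then \eqref{eq:small} suffices. Otherwise \eqref{eq:z} gives $z\le2/\sqrt m$, so that
\[
a\ge\tfrac12\log m-\log2\ge24 .
\]
Let $\beta=12/a\le1/2$ and $t'=(1-\beta)t$. Since $\beta=O(1/\log n)$, it is enough to show that $P(t')\ge U(t)$.

By (R2), $u_i(t')\ge u_i^{1-\beta}$ for every $i$. Let $S=\{i:u_i\le\sqrt z\}$. For $i\in S$,
\[
u_i(t')\ge z^{-\beta/2}u_i=e^6u_i\ge1-h_i^{(6)} .
\]
In $P(t')=\E_{h(t')}G(N)$, keep only the event that $\xi_i=0$ for all $i\notin S$. By monotonicity and \eqref{eq:six},
\[
P(t')\ge\E_{h^{(6)}}[G(N_S)]\prod_{i\notin S}u_i^{1-\beta}
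\ge c(z)\,\E_h[z^{N_S}]\;\tilde w(\mu_S)\prod_{i\notin S}u_i^{1-\beta}.
\]
Since $\tilde G$ is nonincreasing and $\tilde w(\mu)=1$, we have $\tilde w(\mu_S)\ge z^{\mu-\mu_S}=\prod_{i\notin S}e^{-ap_i}$. Therefore
\[
\frac{P(t')}{U(t)}\ge\prod_{i\notin S}\frac{u_i^{-\beta}e^{-ap_i}}{1+zh_i/u_i}.
\]
For $i\notin S$ we have $p_i\le zh_i/u_i\le\sqrt z\,h_i$ and $u_i^{-\beta}\ge e^{\beta h_i}$. The $i$-th factor is thus at least
\[
\exp\Big(h_i\Big(\frac{12}{a}-(1+a)e^{-a/2}\Big)\Big),
\]
which is at least one because $a\ge24$. \qed

\subsection{Proof of Theorem \ref{thm:explicit}}

\paragraph{Part (a).}
Write $r=r_\delta$. For $t<t_\delta$, Lemma~\ref{lem:rep} gives $P(t)\ge G(H(t))>\delta$. Hence $t_\delta\le q_\delta\le T_\delta$, and only the first inequality remains. If $\delta<2^{-m}$ its left side is nonpositive, because $m\ge n/3$. We may thus assume that $r\le m$.

Let $k=\lceil r\rceil-1$ and $z=\gamma_k>0$. The maximum defining $c(z)$ is attained at $k$ and $k+1$, so $c(z)z^r=\tilde G(r)\le\delta$. Put $h=h(t_\delta)$, so that $\sum_ih_i=r$. By \eqref{eq:R1} and the weighted AM--GM inequality,
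\[
u_i(t_\delta/z)+z\,h_i(t_\delta/z)\le\frac1{u_i+h_i/z}\le z^{h_i}.
\]
Thus $U(t_\delta/z)\le c(z)z^r\le\delta$, and so $\gamma_kT_\delta\le t_\delta$.

It remains to bound $\gamma_k$. Theorem~\ref{thm:upper} gives $\delta=G(r)\le P(t_\delta)\le e^{-r^2/(2n)}$, so $k\le\sqrt{2n\log(1/\delta)}$. Lemma~\ref{lem:G}(c) gives $\gamma_k\ge\gamma_0(1-k/m)$. Using $m\ge n/3$ again,
\[
1-\gamma_k\le\binom{2m}{m}4^{-m}+\frac km\le\frac1{\sqrt{\pi m}}+\frac{\sqrt{2n\log(1/\delta)}}{m}\le\frac{1+5\sqrt{\log(1/\delta)}}{\sqrt n}.
\]

\paragraph{Part (b).}
Let $\kappa=3.2$. We already know that $M\le P\le U$, so we must prove that $U(\kappa t)\le M(t)$. We first show that
\begin{equation}
\label{eq:scalar}
1+u^\kappa(e/u-1)\le e^u\qquad(0<u\le1).
\end{equation}
This says that $f(u)=u+(e^u-1)u^{1-\kappa}$ is at least $f(1)=e$. We have $f'(u)=1-u^{2-\kappa}R(u)$, where
\[
R(u)=\frac{(\kappa-1)(e^u-1)-ue^u}{u^2}=\sum_{j\ge1}\frac{2.2-j}{j!}\,u^{j-2}.
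\]
Every term of this series is nonincreasing in $u$, so $R(u)\ge R(1)=1.2e-2.2>1$. Hence $f'<0$ on $(0,1]$, and \eqref{eq:scalar} follows.

If $\kappa t$ is degenerate, then $U(\kappa t)=M(\kappa t)\le M(t)$. Otherwise, let $p$ and $\mu$ be given by Lemma~\ref{lem:saddle} at the point $\kappa t$. If $\mu\ge H(t)$, then \eqref{eq:dual} gives $U(\kappa t)\le G(H(t))\le M(t)$.

Assume now that $\mu<H(t)$, and write $v_i=1-p_i$ and $u_i=u_i(t)$. For every real $\lambda$, the variational formula for the divergence gives
\[
\kl(p_i,h_i(\kappa t))\ge\lambda v_i-\log\big(1+u_i(\kappa t)(e^\lambda-1)\big).
\]
Choose $\lambda=\log(e/u_i)$. By (R2) and \eqref{eq:scalar},
\[
\kl(p_i,h_i(\kappa t))\ge v_i\log(1/u_i)+v_i-u_i .
\]
If $u_i=0$, then $v_i=0$ and this inequality holds with the convention $0\cdot\infty=0$. Since $\sum_i(v_i-u_i)=H(t)-\mu>0$, formula \eqref{eq:dual} yields $U(\kappa t)\le\tilde G(\mu)\prod_iu_i^{v_i}$.

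The exponents $v_i$ lie in $[0,1]$ and sum to $n-\mu$. Under these constraints, the product is largest when the weight is placed on the largest $u_i$. Its value is then the geometric interpolation of $j\mapsto\pi_j(t)$ at $\mu$. So $U(\kappa t)$ is at most a weighted geometric mean of the numbers $G(j)\pi_j(t)$ for $j\in\{\lfloor\mu\rfloor,\lceil\mu\rceil\}$. Each of these is at most $M(t)$. \qed

\subsection{Proof of Lemma \ref{lem:bernoulli}}

\paragraph{Part (a).}
By complementing the variables whose parameter exceeds $1/2$, write $N=k_0+Y_+-Y_-$. Here $k_0$ is an integer, and $Y_+$ and $Y_-$ are independent sums of independent Bernoulli variables with parameters at most $1/2$. Let $\alpha=\E Y_++\E Y_-$, so that $\alpha\le2V$. The statement is invariant under complementing all the variables, so we may assume that $x:=\E Y_+-\E Y_-\ge0$. Write $x=j_0+\vartheta$ with $j_0=\lfloor x\rfloor$.

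Let $e_j$ be the $j$-th elementary symmetric polynomial in the parameters of $Y_+$. Since $1-y\ge4^{-y}$ on $[0,1/2]$,
\[
\P(N=k_0+j)\ge\P(Y_-=0)\,\P(Y_+=j)\ge4^{-\alpha}e_j\qquad(j\ge0).
\]
The parameters of $Y_+$ outside any $j$-element set sum to at least $x-j$, so $(j+1)e_{j+1}\ge(x-j)e_j$. It follows that $e_{j_0}\ge1$ and $e_{j_0+1}\ge\vartheta/(j_0+1)\ge\vartheta\,2^{-\alpha}$. Hence
\[
\E f(N)\ge8^{-\alpha}\big((1-\vartheta)f(\lfloor\mu\rfloor)+\vartheta f(\lfloor\mu\rfloor+1)\big)\ge64^{-V}\tilde f(\mu),
\]
and $64<e^5$.

\paragraph{Part (b).}
Let $D=N-\mu$ and $W=(1-D^2/L)_+$. Then $0\le1-W\le\min\{D^2/L,|D|/\sqrt L\}$. As $\E D=0$,
\[
\E[We^{-bD}]\ge\E[W(1-bD)]=1-\E[1-W]+b\,\E[(1-W)D]\ge1-\eps V .
\]
If $\eps V\le1/2$, this is at least $e^{-2\eps V}$.

Suppose that $\eps V>1/2$, and let $\omega=1/(2\sqrt\eps)$. Then $\omega\ge50$, $\omega^2\le V$ and $\omega^2\le L/4$. We use the Berry--Esseen theorem with constant $1$ \cite{vanbeek}: for a sum of independent centered variables with total variance $V$, the distribution function of the standardized sum is uniformly within $V^{-3/2}$ times the sum of the third absolute moments of $\Phi$. For centered Bernoulli variables these moments sum to at most $V$. Since $\Phi'\ge0.24$ on $[-1,0]$,
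\[
\P(-\omega<D\le0)\ge\frac{0.24\,\omega-2}{\sqrt V}\ge\frac{\omega}{5\sqrt V}=\frac1{10\sqrt{\eps V}} .
\]
On this event $We^{-bD}\ge1/2$. We conclude because $20\sqrt y\le e^{6y}$ for $y\ge1/2$. \qed

\subsection{Elementary lemmas and proofs}
\label{sec:elementary}

\begin{lemma}
\label{lem:G}
The function $G$ has the following properties.
\begin{itemize}
\item[(a)] It is convex on $[0,\infty)$ and strictly decreasing on $[0,m+1]$, and $1-\gamma_0=\binom{2m}m4^{-m}$.
\item[(b)] The sequence $(\gamma_k)_{0\le k\le m}$ is strictly decreasing, and $\gamma_k\le2(m-k)/(2m-k)$.
\item[(c)] For $0\le j<k\le m$, $\ \gamma_k/\gamma_j\ge(m-k)/(m-j)$.
\item[(d)] For $0\le x<1$ and every integer $0\le k\le m$, $\ G(k)\le(1-x^2)^{-m}(1-x)^k$.
\end{itemize}
\end{lemma}

\begin{proof}
For $0\le k\le m$, let $B_k\sim\Bin(2m-k,1/2)$. Conditioning on one coin gives
\begin{equation}
\label{eq:coin}
G(k)=\P(B_k\ge m)+\P(B_k\ge m+1),
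\end{equation}
while $G(k+1)=2\P(B_k\ge m+1)$. Thus $g_k:=G(k)-G(k+1)=\P(B_k=m)>0$. Moreover $g_{k+1}=\rho_kg_k$, where $\rho_k=2(m-k)/(2m-k)$ decreases strictly from $\rho_0=1$ to $\rho_m=0$. This proves (a).

For (b), the quantity
\[
\frac1{1-\gamma_k}=\frac{G(k)}{g_k}=1+\rho_k+\rho_k\rho_{k+1}+\cdots
\]
is strictly decreasing in $k$, and $G(k+1)=\sum_{j=k}^m\rho_jg_j\le\rho_kG(k)$.

For (c), the case $k=m$ is trivial. The beta integral for the binomial tail gives
\[
(m-k)!\,G(k)=\frac{2\,(2m+1-k)!}{m!}\int_0^{1/2}y^m(1-y)^{m-k}\,\di y .
\]
The factorial on the right is log-convex in $k$, and so is the integral, by the Cauchy--Schwarz inequality. Hence the ratio of consecutive terms, which is $\gamma_k/(m-k)$, is nondecreasing for $0\le k<m$.

For (d), note that $\P(B_k=m-j)\ge\P(B_k=m+j)$ for $j\ge1$, because $m-j$ is at least as close to $\E B_k=m-k/2$ as $m+j$ is. So for $y>0$, by \eqref{eq:coin},
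\[
y^{-m}\Big(\frac{1+y}2\Big)^{2m-k}=\E y^{B_k-m}\ge\P(B_k=m)+\sum_{j\ge1}(y^j+y^{-j})\P(B_k=m+j)\ge G(k).
\]
Take $y=(1+x)/(1-x)$.
\end{proof}

\begin{lemma}
\label{lem:rep}
For $h\in[0,1]^n$ we have $\Psi(h)\ge G(\sum_ih_i)$. For $t\ge0$ we have $P(t)=\Psi(h(t))\ge M(t)$.
\end{lemma}

\begin{proof}
The first claim is Jensen's inequality. For the second, condition on $|X_1|,\dots,|X_n|$, and let $k$ be the number of them that are at most $t$. The number $B$ of observations above $t$ has law $\Bin(n-k,1/2)$, and so does the number $n-k-B$ of observations below $-t$. We have $\med>t$ if and only if $B\ge n-m$, and $\med<-t$ if and only if $n-k-B\ge m+1$. The conditional probability that $|\med|>t$ is therefore $\P(B\ge n-m)+\P(B\ge m+1)$. This vanishes for $k>m$. For $k\le m$ it equals $G(k)$, by definition if $n$ is odd and by \eqref{eq:coin} if $n$ is even. Hence $P(t)=\Psi(h(t))$.

Finally, with probability $\pi_j(t)$, the $n-j$ variables $\xi_i$ with the largest $u_i(t)$ all vanish. Then $N\le j$, so $P(t)\ge G(j)\pi_j(t)$.
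\end{proof}

\paragraph{Proof of Corollary \ref{cor:louati}}
The assumption on $\delta$ means that $s<n$. Let $t$ be the maximum in the statement, and let $j$ be the number of indices with $\sigma_i<t$. Since $h_i(t)\ge2C\min\{1,t/\sigma_i\}$,
\[
H(t)\ge2C\Big(j+t\sum_{i>j}\sigma_i^{-1}\Big)\ge2Cs=\sqrt{2n\log(1/\delta)} .
\]
The second inequality is clear if $j\ge s$, and follows from the definition of $t$ if $j<s$. Theorem~\ref{thm:upper} now gives $U(t)\le\delta$. The last inequality of the corollary holds term by term. \qed

\paragraph{Proof of Corollary \ref{cor:gauss}}
Let $Z$ be standard normal and $\Lambda(x)=-\log\P(|Z|>x)$. Then $\Lambda'(x)=\E[Z\mid Z>x]\ge x$ and $\Lambda'(0)=\sqrt{2/\pi}$. Also $\Lambda''(x)=\Lambda'(x)(\Lambda'(x)-x)=1-\mathrm{Var}(Z\mid Z>x)$ lies in $[0,1]$. Hence
\[
\max\Big\{\sqrt{2/\pi}\,x,\ \frac{x^2}2\Big\}\le\Lambda(x)\le\sqrt{2/\pi}\,x+\frac{x^2}2 .
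\]
We have $-\log\pi_j(t)=\sum_{i>j}\Lambda(t/\sigma_i)$. At $t=\max\{t_\delta,\tau_\delta\}$ this sum is at least $\Delta_j$ for every $j$, and $G(H(t))\le\delta$. So $M(t)\le\delta$, and Theorem~\ref{thm:explicit}(b) gives $q_\delta\le3.2\,t$.

For the lower bound, we know that $q_\delta\ge t_\delta$. If $\tau_\delta>0$, let $j$ attain the maximum in its definition. At $t=\tau_\delta/2$ the sum above is at most $\Delta_j/2+\Delta_j/4<\Delta_j$. Hence $P(t)\ge G(j)\pi_j(t)>\delta$, and $q_\delta\ge\tau_\delta/2$. \qed

\end{document}
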